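# FLAT PRIORS ON CONVEX MODELS VIA DIRICHLET MIXTURES

Claude

*Autonomous unpublished manuscript*

A prior on a convex model $C$ can be built from a Dirichlet prior on a mixing measure over the extreme points of $C$. We ask when the induced prior can be flat, for $C$ compact and of finite dimension $d$. If its density is merely bounded away from zero and infinity, then either $C$ is a simplex with unit parameters at its vertices, or the concentration parameter is exactly one and the extreme points have positive surface area. In the plane, an exactly flat prior can be obtained only on triangles and ellipses. For $d\ge3$ it can be obtained only on simplices, provided that $d\ge23$, or $C$ is centrally symmetric, or its boundary has a nonsmooth point, or its boundary is $C^2$ with positive curvature. Some smooth bodies in dimensions 3 to 22 remain undecided. For two stochastically ordered distributions on $k$ points, the total variation distance from the flat prior to the nearest Dirichlet mixture tends to one as $k\to\infty$.

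*Key words and phrases.* Affine isoperimetric inequality, barycenter, Dirichlet process, Markov–Krein identity, noninformative prior, stochastic ordering.

## 1. Introduction.

Hoff (2003) constructs priors on a convex set $C$ of probability measures by writing its members as barycenters

$$T(Q)=\int_{\operatorname{ex}C}x\,dQ(x)$$

and giving the mixing measure $Q$ a Dirichlet prior $\mathcal D(\alpha Q_0)$. We call the induced prior on $C$ a *Dirichlet mixture*. His paper closes with the warning that a prior which looks uninformative for $Q$ can be very informative for $T(Q)$. His example is a pair of stochastically ordered distributions, which the uniform prior on $Q$ pushes far apart. One might hope that a better choice of $\alpha$ and $Q_0$ removes the difficulty. For which $C$ is there a choice that makes $T(Q)$ uniformly distributed?

This is an inverse problem for the mean of a Dirichlet process. The direct problem has been studied by Cifarelli and Regazzini (1990), Diaconis and Kemperman (1996), Lijoi and Regazzini (2004) and, for vector means, Kerov and Tsilevich (2004). Gaffi, Lijoi and Prünster (2025) treat the inverse problem for a scalar mean. For our question, two solutions are known. One is the simplex with unit parameters. The other is the disc with $\alpha=1$ and $Q_0$ uniform on the circle [Letac and Piccioni (2014b), Section 2]. Le Caër (2010) and Letac and Piccioni (2014a) determine when finitely many uniform points on a sphere, averaged with symmetric Dirichlet weights, give a uniform point of the ball. In these multivariate results the body and the base distribution are fixed in advance. We know of no earlier converse in which both are arbitrary.

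In this article we give such a converse. We classify the flat Dirichlet mixtures completely when $d\le2$ or $d\ge23$, and in every dimension when $\alpha\ne1$ or when $C$ is symmetric, nonsmooth or positively curved. In all these cases the simplex and the two-dimensional ellipse are the only solutions. We also show that a polytope other than a simplex has no Dirichlet mixture within even a constant factor of the flat prior.

Section 2 sets out the notation and a boundary estimate. Section 3 treats nearly flat priors, with applications to moment, quantile and ordering constraints. Section 4 treats exactly flat priors, using an affine isoperimetric inequality. Section 5 describes what is left open. The proofs are collected in the Appendix.

## 2. Dirichlet mixtures on a convex body.

We identify the model with a convex body $C\subset\mathbb R^d$, that is, a compact convex set with nonempty interior. Let $\mu=\alpha Q_0$ be a finite measure of mass $\alpha>0$ concentrated on $\operatorname{ex}C$. Let $Q\sim\mathcal D(\mu)$ and $M=T(Q)$.

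**DEFINITION 1.** The measure $\mu$ is *flat* if $M$ is uniform on $C$. It is *nearly flat* if $M$ has a density $f$ with $0<f_-\le f\le f_+<\infty$ on $C$, for constants $f_-$ and $f_+$.

Under a nearly flat prior, all posterior probabilities are within a fixed factor of those under the flat prior, whatever the data.

We use three known properties of $M$.

- If $X\sim Q_0$, $W\sim\mathrm{Beta}(\alpha,1)$ and $M$ are independent, then
$$M\overset d=WM+(1-W)X.\tag{2.1}$$
Iterating this random map from any law on $C$ gives weak convergence to the law of $M$, so (2.1) characterizes that law [Feigin and Tweedie (1989), Sethuraman (1994)]. On a simplex, the iteration is a multidimensional version of a chain of Diaconis and Freedman (1999); see Peigné and Tran (2020).
- Let $\mu=\mu_1+\mu_2$, with masses $\alpha_1,\alpha_2>0$ and corresponding barycenters $M_1,M_2$. The gamma representation of Ferguson (1973) gives
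$$M\overset d=(1-V)M_1+VM_2,\qquad V\sim\mathrm{Beta}(\alpha_2,\alpha_1),\tag{2.2}$$
with $V,M_1,M_2$ independent.
- If $\alpha=1$, $\ell$ is affine and $\operatorname{Im}\zeta>0$, the Markov–Krein identity of Cifarelli and Regazzini (1990) states that
$$E\frac1{\ell(M)-\zeta}=\exp\Big\{-\int\log(\ell(x)-\zeta)\,d\mu(x)\Big\}.\tag{2.3}$$

Write $|\cdot|$ for volume or Euclidean norm, and $\sigma$ for surface measure on $\partial C$. A boundary point is *regular* if it has only one supporting hyperplane; $\sigma$-almost every point is regular. Let $\mathcal L$ be the compact set of affine functions $\ell$ with $|\nabla\ell|=1$ and $\min_C\ell=0$. These are the distances to the supporting hyperplanes. Choose a unit outer normal $n(x)$ measurably in $x\in\partial C$, and define

$$\ell_x(y)=\langle x-y,n(x)\rangle,\qquad J(\ell)=\int_C\frac{dy}{\ell(y)},\qquad v(t)=\sup_{\ell\in\mathcal L}|C\cap\{\ell<t\}|.$$

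We call $C$ *positively curved* if $\partial C$ is $C^2$ with positive Gauss curvature. In that case $v(t)=O(t^{(d+1)/2})$.

**PROPOSITION 1.** *Let $d\ge2$ and let $\mu$ be nearly flat. Then $\alpha\ge1$. If $\alpha=1$, then $\mu$ has a bounded density $m$ with respect to $\sigma$, and*

$$m(x)\,E[1/\ell_x(M)]\le f_+\qquad\sigma\text{-a.e.},$$

*with $0\cdot\infty=0$. If in addition $v(t)=O(t^{3/2})$, then the left-hand side is at least $f_-$, $\sigma$-a.e.*

## 3. Nearly flat priors.

Our first result holds for all convex bodies in all dimensions.

**THEOREM 1.** *If $\mu$ is nearly flat, then one of the following holds:*

(a) *$C$ is a simplex and $\mu$ gives mass one to each vertex;*

(b) *$d\ge2$, $\alpha=1$ and $\mu$ has a bounded density with respect to $\sigma$.*

In case (b) the measure $\mu$ is concentrated on $\operatorname{ex}C$ and absolutely continuous, so the extreme points have positive area.

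**COROLLARY 1.** *If $\sigma(\operatorname{ex}C)=0$ and $C$ is not a simplex, then no Dirichlet mixture on $C$ is nearly flat.*

Case (b) does occur in every dimension $d\ge2$.

**PROPOSITION 2.** *Let $d\ge2$ and let $C$ be positively curved. Then $\mu$ is nearly flat if and only if $\alpha=1$ and $\mu$ has a $\sigma$-density bounded away from zero and infinity.*

*Moment and quantile constraints.* Let the sample space have $a\ge1$ points below $\theta$, $b\ge1$ points above it and none equal to it. The mean-$\theta$ distributions form a polytope of dimension $a+b-2$ with $ab$ vertices, and so do the median-$\theta$ distributions. Neither is a simplex when $a,b\ge2$, so neither then has a nearly flat Dirichlet mixture.

*Binomial mixtures.* The mixtures of binomial distributions with $k$ trials form a $k$-dimensional body whose extreme points lie on a smooth curve. For $k\ge3$, no Dirichlet process prior on the mixing distribution is nearly flat.

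*Stochastic orderings.* Let $C_k$ be the set of pairs $P_1\preceq P_2$ on $\{1,\dots,k\}$. It has dimension $2k-2$, and its $k(k+1)/2$ vertices are the pairs $(\delta_i,\delta_j)$ with $i\le j$ [Hoff (2003), Proposition 7]. Corollary 1 applies when $k\ge3$. For large $k$ the failure is as severe as possible.

**PROPOSITION 3.** *Let $\pi_\mu$ be the Dirichlet mixture on $C_k$ with parameter $\mu$, and let $\pi$ be the uniform distribution on $C_k$. Then*

$$\lim_{k\to\infty}\ \inf_\mu\ \sup_B|\pi_\mu(B)-\pi(B)|=1.$$

Thus the difficulty in Hoff's example cannot be removed by tuning the Dirichlet parameters.

## 4. Flat priors.

Suppose that $\mu$ is flat and $C$ is not a simplex. By Theorem 1 and Proposition 1,

$$\alpha=1,\qquad d\mu=m\,d\sigma,\qquad m(x)\le1/J(\ell_x).\tag{4.1}$$

The measure $d\sigma(x)/J(\ell_x)$ must therefore have mass at least one. This mass is an affine invariant of $C$, and it has a sharp upper bound.

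### 4.1. *An affine isoperimetric inequality.*

**THEOREM 2.** *For every convex body in $\mathbb R^d$, $d\ge2$,*

$$\int_{\partial C}\frac{d\sigma(x)}{J(\ell_x)}\le d-1,$$

*with equality if and only if $C$ is an ellipsoid.*

The proof writes $J$ as the integral of a kernel satisfying $R(x,z)R(z,x)=1$. The bound is then a continuous version of an inequality for reciprocal matrices [Stein and Mizzi (2007)]. The equality case leads to a symmetry relation which, for smooth hypersurfaces, is known from billiards to characterize quadrics [Arnold and Tabachnikov (2021)]. Our argument assumes no smoothness.

### 4.2. *The plane.*

When $d=2$, the upper bound of Theorem 2 coincides with the lower bound required by (4.1).

**THEOREM 3.** *Let $d=2$. Then $\mu$ is flat if and only if either*

(a) *$C$ is a triangle and $\mu$ gives mass one to each vertex, or*

(b) *$C$ is an ellipse, and $\mu$ is the image of the uniform probability on the unit circle under an affine map of the unit disc onto $C$.*

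*Cardioid densities.* The densities on the unit circle proportional to $1+\langle a,u\rangle$, $|a|\le1$, form a disc and so have a flat Dirichlet mixture. The same family on the two-sphere is a three-dimensional ball. It has nearly flat Dirichlet mixtures by Proposition 2, but no flat one by the next theorem.

### 4.3. *Higher dimensions.*

**THEOREM 4.** *Let $d\ge3$, and suppose that $\mu$ is flat and $C$ is not a simplex. Then $\alpha=1$ and all of the following hold:*

(i) *$C$ is not centrally symmetric;*

(ii) *$d\le22$;*

(iii) *every boundary point of $C$ is regular;*

(iv) *$\limsup_{t\to0}v(t)/t^{3/2}>0$.*

Condition (iv) helps to explain the special role of the plane. The caps of a positively curved body have volume of order $t^{(d+1)/2}$, which is compatible with (iv) only when $d\le2$.

**COROLLARY 2.** *Let $d\ge2$. Suppose that $d=2$ or $d\ge23$, or that $C$ is centrally symmetric, has a nonregular boundary point or is positively curved. Then $C$ has a flat Dirichlet mixture if and only if it is a simplex or a two-dimensional ellipse.*

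## 5. Discussion.

The obstruction comes from using a single Dirichlet prior for $Q$, and other priors avoid it. A polytope can be triangulated using its own vertices, so its flat prior is a finite mixture of Dirichlet mixtures. In the finite median model, the flat prior is obtained from two independent Dirichlet vectors, one on each side of $\theta$, as in the construction of Doss (1985).

The classification of flat priors is incomplete in one respect. We have not excluded $\alpha=1$ in dimensions $3\le d\le22$ for a body that is asymmetric, has no nonregular point and is somewhere flat enough to satisfy (iv). We conjecture that no such body has a flat Dirichlet mixture. The bound 22 comes from a rough estimate, and we attach no significance to it.

## APPENDIX: PROOFS

Throughout, $c$ and $K$ are positive finite constants that may change from line to line. Standard facts on convex bodies can be found in Schneider (2014).

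Place the origin in the interior of $C$. Let $\|y\|=\inf\{s>0:y\in sC\}$ and $\delta(y)=1-\|y\|$. The function $\delta$ is concave and vanishes on $\partial C$. Put $h(x)=\ell_x(0)$ and $d\kappa=h\,d\sigma$. Then $c\le h\le K$ and

$$\delta(y)\le\ell_x(y)/h(x)\qquad(x\in\partial C,\ y\in C).\tag{A.1}$$

For any $p\in C$, the coordinates $y=p+s(z-p)$, with $0<s<1$ and $z\in\partial C$, have volume element

$$dy=s^{d-1}\ell_z(p)\,ds\,d\sigma(z).\tag{A.2}$$

**PROOF OF PROPOSITION 1.** Let $M'=X+W(M-X)$, which has the law of $M$. By (A.1),

$$\delta(M')\le W\ell_X(M)/h(X)\le KW.$$

Hence $ct^\alpha\le\Pr(\delta(M')<t)\le Kt$ for small $t$, and so $\alpha\ge1$.

Let $\alpha=1$, so that $W$ is uniform. For continuous $\psi\ge0$ on $C$, put

$$I_t=t^{-1}E[\psi(M');\,\delta(M')<t].$$

By (A.2), every limit point of $I_t$ as $t\to0$ lies between $f_-\int\psi\,d\kappa$ and $f_+\int\psi\,d\kappa$. The event $\{\delta(M')<t\}$ contains $\{W<th(X)/\ell_X(M)\}$, so Fatou's lemma gives

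$$\liminf_{t\to0}I_t\ge E[\psi(X)h(X)/\ell_X(M)].\tag{A.3}$$

Therefore $E[1/\ell_x(M)]\,d\mu(x)\le f_+\,d\sigma(x)$ as measures. Since $\ell_x\le\operatorname{diam}C$, the measure $\mu$ has a bounded density.

For the lower bound, it is enough to show that $I_t$ converges to the right-hand side of (A.3). Fix a regular $x$ and an interior $y$. The function $\gamma(w)=\delta(x+w(y-x))$ is concave on $[0,1]$, with

$$\gamma(0)=0,\qquad\gamma'(0+)=\ell_x(y)/h(x),\qquad\gamma(1)>0.$$

For small $t$, the set $\{\gamma<t\}$ is thus an interval starting at zero, of length asymptotic to $th(x)/\ell_x(y)$. For all $t$, this set has measure at most $t/\gamma(1/2)$, because $\gamma(w)\ge2\min(w,1-w)\gamma(1/2)$. Dominated convergence therefore applies if the following integral is finite:

$$\int_{\partial C}\int_C\frac{dy\,d\kappa(x)}{\delta((x+y)/2)}=2^d\int_C\frac{\kappa\{x:2p-x\in C\}}{\delta(p)}\,dp.\tag{A.4}$$

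For $p\ne0$, let $z=p/\|p\|$ and $\bar\ell=\ell_z/h(z)$, so that $\bar\ell(p)=\delta(p)$. If $2p-x\in C$, then $\bar\ell(x)\le2\delta(p)$. For $t<1$, the points $(1-s)x$ with $s<t$ and $\bar\ell(x)\le t$ lie in $\{\bar\ell<2t\}$ and fill a volume at least $(t/d)\kappa\{\bar\ell\le t\}$. Hence

$$\kappa\{\bar\ell\le t\}\le Kv(Kt)/t\le K\sqrt t.$$

So (A.4) is at most $K\int_C\delta^{-1/2}<\infty$. □

**PROOF OF THEOREM 1.** We use induction on $d$. For $d=1$, $M$ has a rescaled beta law, which is nearly flat only when both parameters are one. Let $d\ge2$. By Proposition 1, it remains to show that $\alpha>1$ implies (a).

*Step 1. Let $F=C\cap\{\ell=0\}$ with $\ell\in\mathcal L$. Then $\mu(F)\le\alpha-1$. If equality holds, then $F$ is a facet and $\mu|_F$ is nearly flat on $F$.*

We may assume $\mu(F)>0$. Apply (2.2) with $\mu_1=\mu|_F$, noting that $\alpha_2=\mu(C\setminus F)>0$ because $M$ has a density. Then $\ell(M)\overset d=V\ell(M_2)$, so for small $t$,

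$$ct^{\alpha_2}\le\Pr(\ell(M)<t)\le f_+|C\cap\{\ell<t\}|.$$

The right-hand side is $O(t)$, and it is $o(t)$ unless $F$ is a facet. Thus $\alpha_2\ge1$, with equality only for a facet.

Suppose $\alpha_2=1$. Then $\Pr(V<s)\le Ks$ for all $s$, and $\Pr(V<s)\sim(\alpha-1)s$ as $s\to0$. Fatou's lemma shows that $E[1/\ell(M_2)]<\infty$. For continuous $\psi\ge0$, dominated convergence now gives

$$t^{-1}E[\psi(M);\,\ell(M)<t]\to(\alpha-1)\,E[1/\ell(M_2)]\,E\psi(M_1).$$

This limit lies between $f_-\int_F\psi\,d\sigma$ and $f_+\int_F\psi\,d\sigma$. So $\mu|_F$ is nearly flat on $F$.

*Step 2. The facets of mass $\alpha-1$ cover $\partial C$ up to a $\sigma$-null set.*

Let $S$ be the union of their relative interiors, which is open in $\partial C$, and let $N=\partial C\setminus S$. Write $F_z=C\cap\{\ell_z=0\}$. There are only countably many facets, so Step 1 gives $Q_0(F_z)<(\alpha-1)/\alpha$ for almost every $z\in N$. It therefore suffices to show that

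$$\eta=\int_N\Big(\frac{\alpha-1}\alpha-Q_0(F_z)\Big)\,d\kappa(z)$$

is zero.

Write $M=(1-\Delta)Z$ with $Z\in\partial C$. Let $p(s,z)$ be the density of $(\Delta,Z)$ with respect to $ds\,d\kappa$, extended by zero for $s>1$. By (A.2), $p\le K$, and $p\ge c$ for $s<1/2$. Define the bounded functions

$$q(t)=t^{-1}\Pr(\Delta<t,\ Z\in N),\qquad r(t)=t^{-1}E[Q_0(F_Z);\,\Delta<t,\ Z\in N].$$

For $t<1/2$,

$$r(t)\le\frac{\alpha-1}\alpha\,q(t)-c\eta.\tag{A.5}$$

Let $B_t=\{(1-s)z:0\le s<t,\ z\in N\}$. By concavity, $\delta(WM+(1-W)X)\ge W\Delta$. So (2.1) gives

$$q(t)=E\int_{\partial C}\int_0^{1/W}p(ts,z)\,\mathbf 1\{W(1-ts)z+(1-W)X\in B_t\}\,ds\,d\kappa(z).$$

Fix $0<W<1$, $X$, $s$ and a regular $z$. As $t\to0$, the point in the indicator tends to $y_0=Wz+(1-W)X$.

- If $X\notin F_z$, then $y_0$ is interior. Otherwise a hyperplane supporting $C$ at $y_0$ would contain both $z$ and $X$.
- If $X\in F_z$ and $z\in S$, then $y_0\in S$.

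In both cases the indicator vanishes for small $t$. Since $E[1/W]=\alpha/(\alpha-1)<\infty$, these cases contribute $o(1)$ by dominated convergence. In the remaining case, $z\in N$ and $X\in F_z$, we bound the indicator by one. This gives

$$q(t)\le E[W^{-1}r(t/W)]+o(1).$$

Put $L=\limsup_{t\to0}q(t)<\infty$. The reverse Fatou lemma and (A.5) yield $L\le L-c\eta\,\alpha/(\alpha-1)$. Hence $\eta=0$.

*Step 3. Conclusion.* Call a facet of mass $\alpha-1$ *full*. The union of the full facets is dense in $\partial C$, so there are at least three of them. For each full facet $F$, the measure $\mu|_F$ is concentrated on $\operatorname{ex}F$ and is nearly flat. The induction hypothesis leaves two possibilities.

In the first, $\alpha=d+1$, and every full facet is a simplex whose vertices have mass one. At most $d+1$ points can have mass one, and their convex hull contains a dense subset of $\partial C$. So $C$ is a simplex and (a) holds.

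In the second, $d\ge3$ and $\alpha=2$, and on each full facet $\mu$ is absolutely continuous with respect to $(d-2)$-dimensional Hausdorff measure. Two distinct facets meet in a convex set of dimension at most $d-2$. The extreme points of that set are null for this Hausdorff measure, so its $\mu$-mass is zero. Three full facets then have total mass $3>\alpha$, a contradiction. □

**PROOF OF PROPOSITION 2.** Since $v(t)=O(t^{3/2})$, the function $J$ is bounded on $\mathcal L$. Necessity now follows from Theorem 1 and the two bounds of Proposition 1.

Conversely, suppose $\alpha=1$ and $c\le m\le K$. By (A.2), the random map in (2.1) has transition density

$$g(p,y)=\frac{m(x)\,|x-p|^{d-1}}{|y-p|^{d-1}\,\ell_x(p)},$$

where $x$ is the point at which the ray from $p$ through $y$ leaves $C$. Clearly $g\ge c$. Positive curvature gives $\ell_x(p)\ge c|x-p|^2$, and we always have $\ell_x(p)\ge\operatorname{dist}(p,\partial C)$. Hence

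$$g(p,y)\le K|y-p|^{1-d}\operatorname{dist}(p,\partial C)^{-1/2}.$$

Fix $1<q<2d/(2d-1)$. The integral of $\operatorname{dist}(\cdot,\partial C)^{-q/2}$ over the part of $C$ in any ball of radius $r$ is at most $Kr^{d-q/2}$. Summing over dyadic shells about $y$ gives $\sup_y\|g(\cdot,y)\|_q<\infty$.

Start the iteration from the uniform density $f_0$. By Hölder's inequality, the successive densities satisfy

$$c\le f_{j+1}\le K\|f_j\|_\infty^{1/q}.$$

They are therefore bounded above and below uniformly in $j$. The same bounds hold for their weak limit, which is the law of $M$. □

**PROOF OF PROPOSITION 3.** Let $j=\lfloor k/2\rfloor$, $U=P_1\{1,\dots,j\}$, $U'=P_2\{1,\dots,j\}$ and $D=U-U'$.

Under $\pi$, the values of the two distribution functions are the order statistics of two independent uniform samples of size $k-1$, conditioned to be ordered coordinatewise. By the ballot theorem, the conditioning event has probability $1/k$.

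Before conditioning, fix $U=x>U'=y$. The number $N$ of points of the first sample below $y$ is binomial with parameters $j-1$ and $y/x$. Given $N$, the ballot theorem shows that the first $j-1$ inequalities hold with probability $(j-N)/j$. The inequalities above $j$ are treated in the same way, by reflection. So under $\pi$ the pair $(U,U')$ has density

$$k\,\beta(x)\beta(y)\Big(1-\frac{(j-1)y}{jx}\Big)\Big(1-\frac{(k-j-1)(1-x)}{(k-j)(1-y)}\Big),\qquad x>y,$$

where $\beta$ is the $\mathrm{Beta}(j,k-j)$ density.

The density of $2\sqrt k\,(U-\frac12,U'-\frac12)$ thus converges pointwise to $(s-t)^2\phi(s)\phi(t)\mathbf 1\{s>t\}$, with $\phi$ the standard normal density. This limit integrates to one, so the convergence holds in total variation. In particular, under $\pi$, the variables $\sqrt k\,(U-\frac12)$ and $\sqrt k\,D$ are tight. Moreover, the probability that $D$ lies in an interval of length $o(k^{-1/2})$ tends to zero, uniformly in the position of the interval.

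Under $\pi_\mu$, both $U=Q(s_1\le j)$ and $D=Q(s_1\le j<s_2)$ have beta laws, possibly degenerate, with parameter sum $\alpha$. With $e=ED$, we have $\operatorname{Var}D\le e/\alpha$. Stirling's formula also gives, for all $a,b>0$,

$$\frac{u^a(1-u)^b}{B(a,b)}\le\Big(\frac{ab}{2\pi(a+b)}\Big)^{1/2}.$$

So the density of $U$ is at most $2\sqrt\alpha$ on $[\frac14,\frac34]$. Now choose

$$B=\begin{cases}\{|U-\frac12|>k^{-2/5}\},&\text{if }\alpha\le k^{3/4},\\ \{|D-e|\le k^{-11/20}\},&\text{if }\alpha>k^{3/4}\text{ and }e\le k^{-2/5},\\ \{D>e/2\},&\text{if }\alpha>k^{3/4}\text{ and }e>k^{-2/5}.\end{cases}$$

Then $\pi(B)\to0$ uniformly in $\mu$. The density bound in the first case, and Chebyshev's inequality in the other two, show that $\pi_\mu(B)\to1$ uniformly in $\mu$. □

**PROOF OF THEOREM 2.** Let $\Sigma$ be the set of regular points $x$ with $J(\ell_x)<\infty$. On $\Sigma$ put $w(x)=1/J(\ell_x)$, and let $a=\int_\Sigma w\,d\sigma$. This is the integral to be bounded, and it is finite.

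If $x\in\Sigma$, then $C\cap\{\ell_x=0\}$ is not a facet, so it is $\sigma$-null. For regular $x$ and $z$, we have $\ell_x(z)=0$ exactly when $\ell_z(x)=0$. Hence

$$R(x,z)=\ell_z(x)/\ell_x(z)$$

is positive and finite for almost every $z$. Using (A.2) with $p=x$, and $\ell_x(x+s(z-x))=s\ell_x(z)$, we obtain

$$J(\ell_x)=\frac1{d-1}\int_{\partial C}R(x,z)\,d\sigma(z).$$

Since $w=w^2J$ and $R(z,x)=1/R(x,z)$,

$$\begin{aligned}(d-1)a&=\int_\Sigma\int_{\partial C}w(x)^2R(x,z)\,d\sigma(z)\,d\sigma(x)\\&\ge\frac12\int_\Sigma\int_\Sigma\Big(w(x)^2R(x,z)+\frac{w(z)^2}{R(x,z)}\Big)\,d\sigma(z)\,d\sigma(x)\ \ge\ a^2.\end{aligned}$$

Thus $a\le d-1$. For a ball, $R\equiv1$ and equality holds. The measure $w\,d\sigma=d\kappa\big/\int_C(h(x)/\ell_x(y))\,dy$ is preserved by linear maps, so equality holds for all ellipsoids.

Conversely, suppose $a=d-1$. Equality in the first estimate forces $\sigma(\partial C\setminus\Sigma)=0$. With $\hat\ell_x=J(\ell_x)\ell_x$, equality in the second says that

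$$\hat\ell_x(z)=\hat\ell_z(x)\qquad\text{for almost all }(x,z).$$

By Fubini's theorem, we can choose affinely independent $z_0,\dots,z_d\in\Sigma$, each satisfying this relation for almost every $x$. Let $\lambda_0,\dots,\lambda_d$ be the corresponding barycentric coordinates, and set

$$\Lambda(x,y)=\sum_i\lambda_i(y)\hat\ell_{z_i}(x).$$

This function is affine in each argument, and $\Lambda(x,\cdot)=\hat\ell_x$ for almost every $x\in\partial C$. It follows that $\Lambda$ is nonzero and symmetric, and that $\Lambda(x,x)=0$ on $\partial C$.

So $q(y)=\Lambda(y,y)$ is a nonzero polynomial of degree at most two which vanishes on $\partial C$. Choose an interior point $y_0$ with $q(y_0)\ne0$. On every line through $y_0$, the polynomial $q/q(y_0)$ has one root on each side of $y_0$. Its quadratic part is therefore negative definite, and $C=\{q/q(y_0)\ge0\}$ is an ellipsoid. □

The remaining proofs use a geometric form of (2.1). For $x\in\partial C$ and interior $y$, let $\rho(x,y)$ be the length of the chord from $x$ through $y$, divided by $|x-y|$. If $Y$ is uniform on $C$ and $W$ is uniform on $(0,1)$, then $x+W(Y-x)$ has density

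$$\frac1{|C|}\int_{1/\rho(x,y)}^1w^{-d}\,dw=\frac{\rho(x,y)^{d-1}-1}{(d-1)|C|}.$$

The function $\rho$ is continuous in $y$ and locally bounded, uniformly in $x$. So for $\alpha=1$ and $d\ge2$, the measure $\mu$ is flat if and only if

$$\int\rho(x,y)^{d-1}\,d\mu(x)=d\qquad\text{for every interior }y.\tag{A.6}$$

**PROOF OF THEOREM 3.** Suppose $\mu$ is flat and (a) fails. By Theorem 1 and Proposition 1, (4.1) holds. Theorem 2 then gives

$$1=\int m\,d\sigma\le\int\frac{d\sigma(x)}{J(\ell_x)}\le1.$$

So $C$ is an ellipse and $d\mu=d\sigma/J(\ell_x)$, which is the measure in (b).

Conversely, (a) is classical, and (b) is the example of Letac and Piccioni (2014b). One can also check (b) directly. On the unit disc, $\rho(x,y)=1+(1-|y|^2)/|x-y|^2$, and (A.6) holds because the Poisson kernel has mean one. □

**PROOF OF THEOREM 4.** We have (4.1) and (A.6).

(i) At a center of symmetry, $\rho\equiv2$. Then (A.6) gives $2^{d-1}=d$, which is false for $d\ge3$.

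(ii) After an affine map, $M$ has mean zero and identity covariance. Taking first and second moments in (2.1) gives $EX=0$ and $E|X|^2=2d$. A convex body in this position contains the ball of radius $r_0=\sqrt{(d+2)/d}$ about the origin [Kannan, Lovász and Simonovits (1995), Theorem 4.1]. Hence $\rho(x,0)\ge1+r_0/|x|$.

The function $s\mapsto(1+r_0s^{-1/2})^{d-1}$ is convex. So (A.6) and Jensen's inequality give $d\ge(1+u)^{d-1}$, where $u=d^{-1}\sqrt{(d+2)/2}$. Since $\log(1+u)\ge2u/(2+u)$,

$$1\ge\frac{\sqrt{(d+2)/2}}{\log d}\cdot\frac{2(1-1/d)}{2+u}.$$

Both factors increase with $d$ for $d\ge23$. At $d=23$ their product exceeds $3.140/3.136>1$. Hence $d\le22$.

*Preliminaries for* (iii) *and* (iv). Fix $\ell\in\mathcal L$ and let $b=\max_C\ell$. Let $A$ be the density of $\ell(M)$, so that $|C|A(t)$ is the area of the section $C\cap\{\ell=t\}$. Put

$$K_t=C\cap\{\ell<t\},\qquad\Gamma_t=\partial C\cap\{\ell<t\},\qquad\Phi(t)=\mu(\Gamma_t),\qquad G(\zeta)=\int_0^b\frac{A(s)}{s-\zeta}\,ds.$$

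The cap $K_t$ contains a cone of height $t$ over its base. Also, $A^{1/(d-1)}$ is concave on $[0,b]$ by Brunn's theorem. These two facts give, for $0<t<b$,

$$|K_t|\ge\frac td\,|C|A(t),\qquad|A'(t)|\le\frac{(d-1)A(t)}{\min(t,b-t)}\quad\text{a.e.}\tag{A.7}$$

By the Plemelj–Privalov theorem, $G$ has continuous boundary values $\tilde A+i\pi A$ from above on any open interval where $A$, extended by zero, is locally Hölder continuous. Here $\tilde A$ is the principal value integral. Since $\mu\ll\sigma$, we have $\mu\{\ell=t\}=0$ for $0<t<b$. Taking arguments in (2.3) as $\zeta\to t$ then shows that $0<\Phi(t)<1$ and

$$\tilde A(t)=\pi A(t)\cot\pi\Phi(t),\qquad0<t<b.\tag{A.8}$$

Finally, let $H=1/J$. This function is bounded on $\mathcal L$, and it is upper semicontinuous by Fatou's lemma.

(iii) Suppose $z\in\partial C$ has distinct unit outer normals $n_0$ and $n_1$. Take

$$\ell(y)=\frac{\langle z-y,n_0+n_1\rangle}{|n_0+n_1|},\qquad e=\frac{n_0-n_1}{|n_0-n_1|},$$

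so that $e\perp\nabla\ell$. On $K_t$, both numbers $\langle z-y,n_i\rangle$ lie in $[0,2t]$. So $K_t$ has width at most $Kt$ in the direction $e$, and $A(t)=O(t)$. By (A.7), $A$ is Lipschitz near zero. Therefore $\tilde A(t)\to G(0)=J(\ell)/|C|<\infty$, and (A.8) gives

$$\frac{\Phi(t)}{|C|A(t)}\to H(\ell)\qquad(t\to0).\tag{A.9}$$

Let $\nu_t$ be the image of $\sigma|_{\Gamma_t}/(|C|A(t))$ under the map $x\mapsto\ell_x\in\mathcal L$. The divergence theorem on $K_t$ gives, for every $p$,

$$\int\ell'(p)\,d\nu_t(\ell')=\ell(p)-t+\frac{d\,|K_t|}{|C|A(t)}.$$

Since $A$ is nondecreasing near zero, the last term is at most $dt$ for small $t$. Taking $p=0$ shows that the masses of the $\nu_t$ stay bounded. Let $\nu$ be a weak limit point as $t\to0$. Then $\int\ell'\,d\nu(\ell')=\ell$. By (4.1), (A.9) and upper semicontinuity,

$$\int H\,d\nu\ge H(\ell).$$

On the other hand, the Cauchy–Schwarz inequality gives

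$$H(\ell')\le H(\ell)^2\int_C\frac{\ell'(y)}{\ell(y)^2}\,dy,$$

with equality only for $\ell'=\ell$. By Tonelli's theorem, the $\nu$-integral of the right-hand side is $H(\ell)$. So $\nu$ is concentrated at $\ell$.

Now the base of $K_t$ is parallel to $e$. Hence $\int_{\Gamma_t}|\langle n,e\rangle|\,d\sigma$ is twice the area of the projection of $K_t$ along $e$. By the width bound and (A.7), that area is at least $|K_t|/(Kt)\ge c|C|A(t)$. It follows that

$$\int|\langle\nabla\ell',e\rangle|\,d\nu(\ell')>0.$$

This is impossible, because $\nu$ is concentrated at $\ell$ and $e\perp\nabla\ell$.

(iv) Suppose $v(t)=o(t^{3/2})$. Proposition 1 then gives $m(x)=H(\ell_x)$ almost everywhere. Also, $J$ is continuous on $\mathcal L$, being the uniform limit of the continuous functions $\int_C\min(1/\ell,1/\varepsilon)\,dy$ as $\varepsilon\to0$.

Choose $\ell$ to maximize $J$. The area of $\Gamma_t$ is at least that of the base of $K_t$, so

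$$\Phi(t)\ge H(\ell)\,|C|A(t)=A(t)/G(0).$$

Since $\pi\cot\pi s\le1/s$ for $0<s<1$, (A.8) yields

$$\tilde A(t)\le G(0),\qquad0<t<b.\tag{A.10}$$

Apply the first bound in (A.7) to both $\ell$ and $b-\ell$. This shows that $A(t)\le K\sqrt{\min(t,b-t)}$, and that $A(t)=o(\sqrt t)$ as $t\to0$. The second bound in (A.7) then shows that $A$ is Hölder continuous on $\mathbb R$.

Consequently, $u=G(0)-\operatorname{Re}G$ extends continuously to the Riemann sphere and is harmonic off $[0,b]$. It is nonnegative on $[0,b]$ by (A.10), and positive at infinity. By the maximum principle, it is positive off $[0,b]$. Harnack's inequality for $\zeta\mapsto u(-\zeta^2)$ in the right half-plane gives

$$u(-\tau)\ge\sqrt\tau\,u(-1),\qquad0<\tau<1.$$

But dominated convergence gives

$$\frac{u(-\tau)}{\sqrt\tau}=\int_0^\infty\frac{A(\tau s)}{\sqrt\tau}\,\frac{ds}{s(1+s)}\to0\qquad(\tau\to0),$$

a contradiction. □
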